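# Learning Optimal Auctions without Seeing the Losing Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who repeatedly runs a truthful auction among $n$ bidders with independent, non-identical and unknown value distributions. After each auction she sees the bids and payments of the winners only. Earlier near-optimal algorithms for learning Myerson's auction read every bid. We give a UCB-style algorithm with regret $O(\sqrt{nkT}\log^2(nT))$ over $T$ rounds against the revenue-optimal auction, in any downward-closed environment with at most $k$ winners. Up to the logarithmic factor, this is optimal even for a seller who sees all bids. The environment may change adversarially, and a monotone approximation algorithm may replace exact winner determination. For a fixed environment, we also learn a $(1-\varepsilon)$-optimal auction in $\widetilde O(n/\varepsilon^3)$ rounds for regular distributions, $\widetilde O(n/\varepsilon^2)$ rounds for monotone hazard rate distributions, and $\widetilde O(nH/\varepsilon^2)$ rounds for values in $[1,H]$. None of these three bounds depends on $k$.

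## 1 Introduction

Myerson's optimal auction [18] converts each bid into a virtual value and serves the feasible set with the largest total. The conversion depends on the bidders' value distributions, which the seller must learn. A long line of work has determined how much data this takes [8, 9, 11, 12, 6].

In that work, one sample contains the value of every bidder. A seller who sells through an exchange may receive only a record of who won, what they bid, and what they paid. Such data are selected by the auction that she is trying to learn. A bidder appears only when her value is high, and a bidder whom the auction treats badly may never appear.

We ask whether the optimal auction can be learned from these records at the full-information rate. We consider an online setting in which fresh values are drawn in each round and the seller may revise her auction between rounds. Her goal is to earn nearly as much as a seller who knows the distributions.

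### 1.1 Our Main Result

We measure performance by regret against the optimal auction of each round; see (2.1).

**Theorem (Informal; see Theorems 3.1, 4.1 and 4.2).** *With $n$ bidders, values in $[0,1]$ and downward-closed constraints that allow at most $k$ winners, the minimax regret under winner-only feedback is $\widetilde\Theta(\sqrt{nkT})$ for $T\ge n/k$. In a fixed downward-closed environment, the following numbers of rounds suffice to learn a near-optimal auction.*

| Values | Error | Rounds |
|---|---|---|
| in $[0,1]$ | additive $\varepsilon$ | $\widetilde O(nk/\varepsilon^2)$ |
| in $[1,H]$ | relative $\varepsilon$ | $\widetilde O(nH/\varepsilon^2)$ |
| regular | relative $\varepsilon$ | $\widetilde O(n/\varepsilon^3)$ |
| monotone hazard rate (MHR) | relative $\varepsilon$ | $\widetilde O(n/\varepsilon^2)$ |

**Comparison to prior work.** For a single item, these are the rates that Guo, Huang and Zhang [12] obtain from complete value profiles. They prove the first three optimal up to logarithms. We attain them while reading one bid per round instead of $n$.

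The matroid bounds of [12] carry a factor of the rank. Chen, Huang, Majdi and Yan [6] extend the additive bound to downward-closed environments, again with complete profiles. We are not aware of the three rank-free relative bounds for these environments even with complete profiles.

With censored bids, $\widetilde O(\sqrt T)$ regret was known for choosing one anonymous reserve price [5, 4]. That benchmark can lose a constant fraction of the optimal revenue when bidders differ. Against the optimal auction, one can serve bidders one at a time for free to assemble profiles and then apply [6]. This gives $\widetilde O((nkT)^{2/3})$ regret in a fixed environment. To our knowledge, ours is the first $\sqrt T$ bound for this problem.

**Scope.** The regret bound needs no regularity, density or finite-support assumption. The participants and the constraint may be chosen adaptively in each round. We do assume independent values and bidders who bid truthfully in each truthful auction.

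**Computational aspects.** Apart from polynomial-time updates, the algorithm only calls a routine for finding a heavy feasible set. Given a monotone $\alpha$-approximate routine, it competes with $\alpha$ times the optimal revenue at the same regret. It therefore applies when exact winner determination is NP-hard.

### 1.2 Key Technical Contributions

Our starting point is the work of Vijayan et al. [19] on a constrained bidder who learns her value only by winning. They insert separate confidence envelopes into a constrained program, and use monotonicity to solve it explicitly. Optimism then produces enough wins to learn the value, with no forced exploration. We carry this idea to the seller's problem, which takes two new steps.

The first is to decide what should be optimistic. Raising a bidder's estimated distribution can raise her reserve price and suppress her wins. Her losses are hard to interpret, because the bid she needed can depend on other losing bids. We instead maintain an optimistic *virtual value*: a nondecreasing score $\phi$ such that
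$$\mathbb E[\phi(v)\mid v\ge z]\ge z$$
at every grid price $z$. Any such scores give an upper bound on the optimal revenue. We enforce these inequalities using lower confidence envelopes, and construct $\phi$ so that the enforced inequality is tight wherever $\phi$ jumps. A score auction charges prices only at jumps. Its regret therefore splits into separate estimation errors, each evaluated at a price that a bidder actually faces.

The second step is to sum those errors. Competitors determine a bidder's prices, and these may drift downward so that the current price has rarely been tested. We estimate conditional tails by the best product of confidence bounds along a chain of prices. The leading error is then charged to the bidder's cumulative hazard, of which only $\ln T$ matters.

### 1.3 Related Work

The sample complexity of optimal auctions was studied by Cole and Roughgarden [8], Devanur, Huang and Psomas [9], and Gonczarowski and Nisan [11], before the bounds of [12, 6]. The work [11] also permits approximate winner determination. Dudík et al. [10] give oracle-efficient online algorithms that observe all bids. Cherapanamjeri et al. [7] estimate distributions from winners and prices in first- and second-price auctions, which is a different goal from ours. Seeing the winning bid is necessary for our rate: without it, the one-bidder case is posted pricing, whose regret is $\Omega(T^{2/3})$ [17].

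Optimism through dominating distributions is used for monotone stochastic optimization by Agarwal et al. [1], whose censored-feedback bounds depend on support size. Recent work sharpens and extends their semi-bandit results [15, 20, 14]. In that model, the learner decides to probe a variable before seeing it. Here, whether a value is observed depends on the value itself.

We borrow several ideas. Virtual values as dual certificates come from [18] and Cai, Devanur and Weinberg [3]. Multiplying conditional survival estimates is the product-limit method [16]. Han, Zhou and Weissman [13] split the bid range into intervals to handle adversarially drifting censoring in first-price bidding. Our estimate is a multiplicative counterpart of theirs that needs no data from losses. Capping regular and MHR values follows [9, 2].

## 2 Preliminaries

In round $t\in[T]$, bidder $i\in[n]$ has value $v_{i,t}\sim D_i$. Values are independent across bidders and rounds. They lie in $[0,1]$, except in Theorem 4.2.

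Before the values are drawn, a family $\mathcal I_t\subseteq2^{[n]}$ of feasible winner sets is chosen. It is closed under taking subsets, its sets have size at most $k$, and it may depend on the entire past. Write
$$W_t(w)=\max_{S\in\mathcal I_t}\sum_{i\in S}w_i .$$
The exchange uses a deterministic rule $A_t:[0,1]^n\to\mathcal I_t$ with two properties.

- *Monotonicity.* If $i\in A_t(w)$, then $i$ remains selected when $w_i$ increases.
- *Approximation.* $\sum_{i\in A_t(w)}w_i\ge\alpha W_t(w)$, for a fixed $\alpha\in(0,1]$.

Exact maximization with a fixed tie-breaking order has $\alpha=1$. By downward closure, we may assume that bidders of weight zero are never selected.

The seller submits nondecreasing score functions, one per bidder. The exchange applies $A_t$ to the scores of the bids and charges each winner her critical bid. This *score auction* is dominant-strategy truthful and individually rational. The seller then sees each winner's identity, value and payment. Restricting her to score auctions rules out arbitrary payment rules that encode all losing bids in the digits of a price.

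**Analysis setup.** Let $\mathbb E_t$ denote expectation given everything before the values of round $t$ are drawn. Let $\mathsf{Rev}_t$ be the expected revenue of the seller's auction under $\mathbb E_t$. Let $\mathsf{Opt}_t$ be the supremum of expected revenue over all Bayesian incentive compatible, interim individually rational auctions feasible for $\mathcal I_t$. We define
$$\mathsf{Regret}=\sum_{t=1}^T(\alpha\,\mathsf{Opt}_t-\mathsf{Rev}_t).\tag{2.1}$$

We use the following form of Myerson's revenue bound. An *upper interval* is a nonempty set of values of the form $\{v\ge\theta\}$ or $\{v>\theta\}$.

**Fact 2.1.** *Suppose that functions $w_i$ and constants $c_i\ge0$ satisfy*
$$(\inf J)\Pr[v_i\in J]\le\mathbb E[w_i(v_i)\mathbf 1\{v_i\in J\}]+c_i$$
*for every upper interval $J$. Then every auction in the benchmark class, with random winner set $S$, has revenue at most $\mathbb E\sum_{i\in S}w_i(v_i)+\sum_ic_i$.*

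*Proof.* By [18], the interim allocation $x_i$ is nondecreasing, and the interim payment is at most $vx_i(v)-\int_0^vx_i$. With $J_u=\{v:x_i(v)>u\}$, this quantity equals $\int_0^1(\inf J_u)\mathbf 1\{v\in J_u\}\,du$, where empty sets contribute zero. Take expectations, apply the hypothesis to each $J_u$, and sum over $i$. ∎

## 3 UCB-Scores

The algorithm has parameters $\gamma\in(0,1]$ and $\delta\in(0,1)$. Define
$$G=1+\Big\lceil\frac{\ln T}{\ln(1+\gamma)}\Big\rceil,\qquad z_j=(1+\gamma)^{j-G}\quad(j\in[G]),\qquad \iota=\ln\frac{3nG^2T}{\delta}.$$
Then $z_1\le1/T$, $z_G=1$, $\iota\ge1+\ln T$ and $G\le2\iota/\gamma$.

Bidders are treated separately, so we drop the subscript $i$ where possible. The *index* of a value $v$ is $X=\max\{j:z_j\le v\}$, or $0$ if $v<z_1$. Put $q_j=\Pr[X\ge j]$. Our scores are nondecreasing functions $\phi:\{0,\dots,G\}\to[0,1]$ of the index, with $\phi(0)=0$.

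The bidder's *threshold* $\tau_t$ is the least index with which she would win round $t$, given the other bids. It is $G+1$ if there is none. She wins exactly when $X_t\ge\tau_t$, and then pays $z_{\tau_t}$. Each win thus gives the seller a *record* $(\tau_t,X_t)$. Since equal scores give equal outcomes and score zero loses,
$$\tau_t\le G\quad\Longrightarrow\quad\phi(\tau_t)>\phi(\tau_t-1).\tag{3.1}$$

**Constructing confidence bounds.** Fix $1\le a<b\le G$. Let $N_a$ count the bidder's past records with $\tau\le a\le X$. Let $\hat\rho$ be the fraction of these with $X\ge b$, which estimates $q_b/q_a$. Set
$$\ell(a,b)=\min\Big\{u\in[0,1]:|\hat\rho-u|\le\sqrt{\frac{2u(1-u)\iota}{N_a}}+\frac{\iota}{N_a}\Big\},$$
with $\ell(a,b)=0$ if $N_a=0$. Then take the best product along a chain:
$$r(a,b)=\max_{a=a_0<a_1<\dots<a_p=b}\ \prod_{l=0}^{p-1}\ell(a_l,a_{l+1}).\tag{3.2}$$
The point $\max\{0,\hat\rho-\iota/N_a\}$ lies in the set defining $\ell(a,b)$. Hence $0\le r(a,b)<1$. We write $r_t$ for these bounds at the start of round $t$.

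To state their accuracy, we introduce quantities used only in the analysis:
$$m_t(j)=1+|\{s<t:\tau_s\le j\}|,\qquad 
h_j=\begin{cases}1-q_{j+1}/q_j&\text{if }j<G\text{ and }q_{j+1}\ge1/T,\\0&\text{otherwise,}\end{cases}$$
$$e_t(a)=\min\Big\{1,\ \frac{144\iota^2}{\gamma}\sum_{j=a}^G\frac{h_j}{m_t(j)}+\frac{96\iota}{m_t(a)}\Big\},\qquad e_t(G+1)=0.$$
The count $m_t(j)$ includes losing rounds, and the seller need not know it. The next lemma is proved in Appendix B.

**Lemma 3.1.** *With probability at least $1-2\delta/3$, for every bidder, every round $t$ and all $1\le a<b\le G$,*
$$(1-\gamma)q_b-e_t(a)\ \le\ q_a\,r_t(a,b)\ \le\ q_b .$$

**Updating the scores.** For nondecreasing $f$, write $\Delta f(b)=f(b)-f(b-1)$. Summation by parts gives
$$\mathbb E[f(X)\mathbf 1\{X\ge a\}]=f(a)q_a+\sum_{b>a}\Delta f(b)\,q_b.\tag{3.3}$$
Accordingly, our lower confidence bound on $\mathbb E[f(X)\mid X\ge a]$ is
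$$L_a(f)=f(a)+\sum_{b>a}\Delta f(b)\,r(a,b).$$
Call $f$ *certified* if $L_a(f)\ge z_a$ for all $a\in[G]$.

The procedure $\mathsf{Score}(r)$ starts with $f\equiv1$ on $[G]$. For $j=G,G-1,\dots,1$, it lowers the common value of $f(1),\dots,f(j)$ to the least nonnegative number that keeps $f$ certified. It returns $\phi=f$, with $\phi(0)=0$. Appendix C proves the following.

**Lemma 3.2.** *The output $\phi$ is nondecreasing, takes values in $[0,1]$, and is certified. Moreover, $L_j(\phi)=z_j$ whenever $\phi(j)>\phi(j-1)$.*

> **Algorithm 3.1: UCB-Scores**
>
> **Input:** $n,T,\gamma,\delta$.
> **Initialize:** an empty list of records for each bidder.
>
> For $t=1,\dots,T$:
> 1. For each bidder $i$, compute $r_{i,t}$ from her records by (3.2), and set $\phi_{i,t}=\mathsf{Score}(r_{i,t})$.
> 2. Run the score auction with $\phi_{1,t},\dots,\phi_{n,t}$.
> 3. For each winner $i$, add $(\tau_{i,t},X_{i,t})$ to her records.

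With no records, $r=0$ and $\phi(j)=z_j$. The algorithm thus begins by allocating according to rounded values, and lowers a score only when the data justify it.

**Computational complexity.** Only the winners' scores change. Each $\ell(a,b)$ is found by solving a quadratic, (3.2) takes $O(G^3)$ operations by dynamic programming, and $\mathsf{Score}$ takes $O(G^2)$. The allocation and payments take $O(1+k\log G)$ calls to $A_t$, using binary search.

**Regret bound.** The errors at the thresholds have a small sum, however the thresholds move. This is proved in Appendix D.

**Lemma 3.3.** *With probability at least $1-\delta/3$,*
$$\sum_{i=1}^n\sum_{t=1}^T\mathbb E_t[e_{i,t}(\tau_{i,t})]\le674\,n\iota^4/\gamma .$$

**Theorem 3.1.** *With probability at least $1-\delta$, Algorithm 3.1 satisfies*
$$\sum_{t=1}^T\mathsf{Rev}_t\ \ge\ (1-2\gamma)\,\alpha\sum_{t=1}^T\mathsf{Opt}_t-\frac{675\,n\iota^4}{\gamma}.\tag{3.4}$$
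*Suppose $\Gamma\le nT$ is a known upper bound on $\sum_t\mathsf{Opt}_t$; one can always take $\Gamma=kT$. With $\gamma=\min\{1,\sqrt{n/\Gamma}\,\ln^2(3nT/\delta)\}$, the same event gives*
$$\mathsf{Regret}=O\big(\sqrt{n\Gamma}\,\ln^2(3nT/\delta)\big).$$

*Proof.* Work on the events of Lemmas 3.1 and 3.3. Fix a round $t$ and its past. The inequalities of Lemma 3.1 for round $t$ are determined by that past, so we may use them inside $\mathbb E_t$. Let $w=(\phi_{i,t}(X_{i,t}))_{i\in[n]}$ be the vector of realized scores.

We first bound the benchmark. Fix a bidder and an upper interval $J$ of positive probability, and let $\theta=\inf J$. If $\theta<z_1$, then $\theta\Pr[v\in J]\le1/T$. Otherwise let $a$ be the index of $\theta$, so that $\theta\le(1+\gamma)z_a$. The set $J$ is an upper part of $\{v\ge z_a\}$, and $\phi$ is nondecreasing. Hence
$$\mathbb E_t[\phi(X)\mid v\in J]\ \ge\ \mathbb E_t[\phi(X)\mid X\ge a]\ \ge\ L_a(\phi)\ \ge\ z_a .$$
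The second inequality uses (3.3) and the upper bound of Lemma 3.1. The third holds because $\phi$ is certified. Fact 2.1, with weights $(1+\gamma)\phi_{i,t}$ and $c_i=1/T$, now gives
$$\mathsf{Opt}_t\le(1+\gamma)\,\mathbb E_tW_t(w)+n/T.\tag{3.5}$$

Next we bound the seller's revenue. Fix a bidder and condition also on the other values of round $t$. This fixes her threshold $\tau$ and leaves the law of $X$ unchanged. If $\tau\le G$, then (3.1) and Lemma 3.2 give $z_\tau=L_\tau(\phi)$. Her expected payment is therefore
$$\begin{aligned}
z_\tau q_\tau&=\phi(\tau)q_\tau+\sum_{b>\tau}\Delta\phi(b)\,q_\tau r_t(\tau,b)\\
&\ge(1-\gamma)\Big(\phi(\tau)q_\tau+\sum_{b>\tau}\Delta\phi(b)\,q_b\Big)-e_t(\tau).
\end{aligned}$$
Here we used the lower bound of Lemma 3.1 and $\sum_b\Delta\phi(b)\le1$. By (3.3), the bracket is her expected contribution to the total score of the winners. If $\tau=G+1$, her payment, her contribution and $e_t(\tau)$ are all zero.

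Average over the other values, sum over bidders, and apply the approximation guarantee of $A_t$:
$$\mathsf{Rev}_t\ge(1-\gamma)\,\alpha\,\mathbb E_tW_t(w)-\sum_i\mathbb E_t[e_{i,t}(\tau_{i,t})].\tag{3.6}$$
Since $(1-\gamma)/(1+\gamma)\ge1-2\gamma$, inequalities (3.5) and (3.6) yield
$$\mathsf{Rev}_t\ge(1-2\gamma)\,\alpha\,\mathsf{Opt}_t-\frac nT-\sum_i\mathbb E_t[e_{i,t}(\tau_{i,t})].$$
Summing over $t$ and applying Lemma 3.3 proves (3.4).

It follows that $\mathsf{Regret}\le2\gamma\Gamma+675n\iota^4/\gamma$. The stated $\gamma$ is at least $T^{-1/2}$, so $\iota=O(\ln(3nT/\delta))$. This proves the regret bound when $\gamma<1$. When $\gamma=1$, we have $\mathsf{Regret}\le\Gamma\le\sqrt{n\Gamma}\ln^2(3nT/\delta)$ directly. ∎

Taking $\delta=1/(2nT)$ and $\Gamma=kT$ gives expected regret $O(\sqrt{nkT}\log^2(2nT))$.

## 4 Optimality and Sample Complexity

The dependence on $n$, $k$ and $T$ cannot be improved by revealing more bids. The following is the regret form of the $\Omega(nk/\varepsilon^2)$ sample lower bound of [12]. We include a direct proof in Appendix E for completeness.

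**Theorem 4.1.** *Let $1\le k\le n$, $T\ge n/k$ and $\alpha=1$. There is a fixed partition matroid of rank $k$ with the following property. Every seller who runs dominant-strategy truthful, individually rational auctions has expected regret at least $\sqrt{nkT}/100$ on some product distribution, even if she sees all bids after each round.*

Our last result concerns a fixed downward-closed family $\mathcal I$, with optimal revenue $\mathsf{Opt}$. We discard bidders who can never be served, so every singleton is feasible. The seller may also run single-item second-price auctions, under the same feedback.

A distribution on $[0,\infty)$ with distribution function $F$ and a density $F'$ that is positive on an interval is *regular* if $\psi(v)=v-(1-F(v))/F'(v)$ is nondecreasing there. It is *MHR* if $F'/(1-F)$ is nondecreasing there.

**Theorem 4.2.** *Let $\varepsilon,\delta\in(0,1)$. Under winner-only feedback, the seller can output a distribution over score auctions that, with probability at least $1-\delta$, has expected revenue at least*

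1. *$\alpha\mathsf{Opt}-\varepsilon$ after $\widetilde O(nk/\varepsilon^2)$ rounds, for values in $[0,1]$;*
2. *$(\alpha-\varepsilon)\mathsf{Opt}$ after $\widetilde O(nH/\varepsilon^2)$ rounds, for values in $[1,H]$;*
3. *$(\alpha-\varepsilon)\mathsf{Opt}$ after $\widetilde O(n/\varepsilon^3)$ rounds, for regular distributions;*
4. *$(\alpha-\varepsilon)\mathsf{Opt}$ after $\widetilde O(n/\varepsilon^2)$ rounds, for MHR distributions.*

*The hidden factors are polylogarithmic in $n$, $1/\varepsilon$, $1/\delta$ and, in case 2, $H$. Cases 3 and 4 need no prior knowledge of the scale of the values.*

The proof is in Appendix F. One complete profile can simulate one round, so these are also sample complexity bounds in the usual model.

## 5 Conclusion and Future Work

In downward-closed environments, hiding the losing bids costs at most a logarithmic factor in minimax regret. The algorithm learns each bidder's score from her own wins and never explores deliberately.

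The factor $\log^2(nT)$ between the bounds remains open. So do environments that are not downward closed, where negative virtual values matter. Our analysis also does not cover bidders who shade their bids to influence their future scores.

## A Standard Concentration Results

**Fact A.1 (Bernstein).** If $\hat\rho$ is the mean of $N$ independent Bernoulli$(\rho)$ variables, then with probability at least $1-2e^{-\iota}$,
$$|\hat\rho-\rho|\le\sqrt{2\rho(1-\rho)\iota/N}+\iota/N.$$

**Fact A.2 (Chernoff).** With probability at least $1-e^{-\iota}$, a binomial variable of mean $\mu$ is at least $\mu-\sqrt{2\mu\iota}\ge\mu/2-\iota$.

**Fact A.3.** Let $Y_1,\dots,Y_T\in[0,1]$ be adapted, with conditional means $\mu_t$ given the past. With probability at least $1-e^{-\iota}$, we have $\sum_t\mu_t\le2\sum_tY_t+2\iota$.

For the last fact, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp(\sum_{s\le t}(\mu_s/2-Y_s))$ is a supermartingale. Markov's inequality gives the claim.

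## B Proof of Lemma 3.1

**The good event.** Fix a bidder and an index $a$. Her threshold $\tau_t$ is determined by the past and the other bidders' current values, and $X_t$ is independent of these. List her indices $X_t$ over the rounds with $\tau_t\le a$, and extend the list by fresh independent copies. By optional skipping, this is an i.i.d. sequence of copies of $X$.

At the start of round $t$, $N_a$ is the number of its first $m_t(a)-1$ terms that are at least $a$. If $q_a>0$, the subsequence of terms that are at least $a$ is i.i.d. with the law of $X$ given $X\ge a$.

Apply Fact A.1 to this subsequence for every bidder, every pair $a<b$ and every length up to $T$. Apply Fact A.2 to the full sequence for every bidder, index and length. The total failure probability is at most $2nG^2Te^{-\iota}=2\delta/3$. Outside the failure event, in every round:

- if $N_a>0$, then $q_b/q_a$ lies in the set defining $\ell(a,b)$;
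- $N_a\ge(m_t(a)-1)q_a/2-\iota\ge m_t(a)q_a/2-2\iota$.

If $q_a=0$, then $N_a=0$ almost surely. Thus $q_a\ell(a,b)\le q_b$ in all cases. Multiplying along a chain proves $q_ar_t(a,b)\le q_b$.

**One link.** Fix $t$ and write $m(j)=m_t(j)$. Take $a<a'$ with $q_{a'}>0$, and let $\rho=q_{a'}/q_a$. We claim that
$$1-\frac{\ell(a,a')}{\rho}\le12\sqrt{\frac{(1-\rho)\iota}{m(a)q_{a'}}}+\frac{24\iota}{m(a)q_{a'}}.\tag{B.1}$$
If $m(a)q_a<8\iota$, the right side exceeds one and there is nothing to prove. Otherwise $N_a\ge m(a)q_a/4$.

Put $d=\rho-\ell(a,a')$, $x=\iota/N_a$ and $\nu=\rho(1-\rho)$. Both $\rho$ and $\ell(a,a')$ lie in the confidence set, and $u\mapsto u(1-u)$ is 1-Lipschitz. Therefore
$$d\le\sqrt{2\nu x}+\sqrt{2(\nu+d)x}+2x\le2\sqrt{2\nu x}+d/2+3x.$$
So $d\le6(\sqrt{\nu x}+x)$. Substituting $x\le4\iota/(m(a)q_a)$ and dividing by $\rho$ proves (B.1).

**A chain.** Fix $a<b$. The lower bound of the lemma is trivial if $e_t(a)=1$. It is also trivial if $q_b<1/T$, because $m(a)\le T$ gives $e_t(a)\ge1/T$. Assume neither holds. Then $h_j=1-q_{j+1}/q_j$ for all $j<b$.

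The counts $m(j)$ are nondecreasing in $j$. Split $\{a,\dots,b-1\}$ into maximal blocks on which $\lfloor\log_2m(j)\rfloor$ is constant. Write these as $[a_l,a_{l+1})$ for $0\le l<p$, where $p\le1+\log_2T\le2\iota$. Let $\rho_l=q_{a_{l+1}}/q_{a_l}$.

Use this chain in (3.2). By (B.1), the inequality $\prod_l(1-d_l)\ge1-\sum_ld_l$ for $d_l\in[0,1]$, and $q_b\le q_{a_{l+1}}$,
$$q_b-q_ar_t(a,b)\le12\sqrt{q_b\iota}\sum_l\sqrt{\frac{1-\rho_l}{m(a_l)}}+24\iota\sum_l\frac1{m(a_l)}.$$
The blocks have distinct dyadic levels, so the last sum is at most $4/m(a)$.

Let $V=\sum_{j\ge a}h_j/m(j)$. In block $l$ we have $m(j)\le2m(a_l)$, and $1-\rho_l$ is at most the sum of $h_j$ over the block. Hence $\sum_l(1-\rho_l)/m(a_l)\le2V$. By Cauchy–Schwarz, the first sum is at most $\sqrt{2pV}\le\sqrt{4\iota V}$. We conclude that
$$q_b-q_ar_t(a,b)\le24\iota\sqrt{q_bV}+\frac{96\iota}{m(a)}\le\gamma q_b+\frac{144\iota^2V}{\gamma}+\frac{96\iota}{m(a)}=\gamma q_b+e_t(a).\qquad∎$$

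## C Proof of Lemma 3.2

The constant function $1$ is certified. Step $j$ lowers a constant initial segment, so it preserves monotonicity and the range $[0,1]$.

Let $\lambda$ be the common value on $\{1,\dots,j\}$ during this step. For $a>j$, $L_a(f)$ does not depend on $\lambda$. For $a\le j$, it is affine in $\lambda$ with slope $1-r(a,j+1)>0$, or slope $1$ when $j=G$. Thus the least admissible $\lambda$ exists, and $f$ stays certified. This value is the final $\phi(j)$.

Suppose $\phi(j)>\phi(j-1)$. Then $\phi(j)>0$, so step $j$ ended with $L_a(f)=z_a$ for some $a\le j$. If $a<j$, the same constraint has positive slope in step $j-1$ and forbids any further decrease. That would give $\phi(j-1)=\phi(j)$. Hence $a=j$. Later steps do not change $L_j(f)$, so $L_j(\phi)=z_j$. ∎

## D Bounding the Total Error

We prove Lemma 3.3. Fix a bidder. Each round with $\tau_t\le j$ increases $m_t(j)$ by one. So on every sample path,
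$$\sum_{t=1}^T\frac{\mathbf 1\{\tau_t\le j\}}{m_t(j)}\le1+\ln T\le\iota .$$
Each nonzero $h_j$ is at most $\ln(q_j/q_{j+1})$ and has $q_{j+1}\ge1/T$. Telescoping gives $\sum_jh_j\le\ln T\le\iota$. Consequently,
$$\begin{aligned}
\sum_te_t(\tau_t)&\le\frac{144\iota^2}{\gamma}\sum_{j=1}^Gh_j\sum_t\frac{\mathbf 1\{\tau_t\le j\}}{m_t(j)}+96\iota\sum_{j=1}^G\sum_t\frac{\mathbf 1\{\tau_t=j\}}{m_t(j)}\\
&\le\frac{144\iota^4}{\gamma}+96G\iota^2\le\frac{336\iota^4}{\gamma}.
\end{aligned}$$
Fact A.3 gives $\sum_t\mathbb E_t[e_t(\tau_t)]\le674\iota^4/\gamma$, except with probability $e^{-\iota}$. A union bound over the bidders completes the proof. ∎

## E Proof of Theorem 4.1

Let $d=\lfloor n/k\rfloor$ and $\beta=\frac12\sqrt{d/T}\le\frac12$. Form $k$ groups of $d$ bidders, and allow at most one winner per group. The remaining bidders cannot be served. Draw independent uniform signs $\sigma_i$, and set
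$$\Pr[v_i=1]=\frac{1+\sigma_i\beta}{4d},\qquad\Pr[v_i=\tfrac12]=\frac{1-\sigma_i\beta}{4d},\qquad\Pr[v_i=0]=1-\frac1{2d}.$$
Define $w_i(1)=1$, $w_i(\frac12)=-\sigma_i\beta/(1-\sigma_i\beta)$ and $w_i(0)=0$.

These weights satisfy the hypothesis of Fact 2.1 with $c_i=0$, with equality for $J=[\frac12,1]$ and $J=\{1\}$. Serving the largest positive weight in each group, at critical prices, therefore earns the sum over groups of $\mathbb E\max_iw_i(v_i)^+$. For any auction with winner set $S$, Fact 2.1 then gives
$$\mathsf{Opt}-\mathsf{Rev}\ge\sum_{\text{groups }C}\mathbb E\Big[\max_{i\in C}w_i(v_i)^+-\sum_{i\in C\cap S}w_i(v_i)\Big].$$
Each bracket is nonnegative.

Consider the event that $v_i=\frac12$ and the rest of her group has value zero. On this event, the bracket equals $|w_i(\frac12)|$ if the auction *errs*, meaning that it serves $i$ when $\sigma_i=1$ or rejects her when $\sigma_i=-1$. Within a group these events are disjoint. Moreover,
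$$\Pr[v_i=\tfrac12]\,|w_i(\tfrac12)|=\frac{\beta}{4d},\qquad\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac12 .$$
So the expected regret in round $t$ is at least $\frac{\beta}{8d}\sum_ip_{i,t}$, where $p_{i,t}$ is the conditional probability of erring on the event for $i$.

Fix all signs other than $\sigma_i$. The decision on that event depends on $\sigma_i$ only through at most $T$ past values of bidder $i$. The KL divergence between their two laws is at most
$$T\cdot\frac{\beta}{2d}\ln\frac{1+\beta}{1-\beta}\le\frac{2T\beta^2}{d}=\frac12 .$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Thus $p_{i,t}$ averages to at least $\frac14$ over $\sigma_i$. The regret, averaged over all signs, is at least
$$T\cdot\frac{\beta}{8d}\cdot\frac{kd}{4}=\frac{k\sqrt{dT}}{64}\ge\frac{\sqrt{nkT}}{100},$$
since $d\ge n/(2k)$. ∎

## F Proof of Theorem 4.2

Write $W(w)=\max_{S\in\mathcal I}\sum_{i\in S}w_i$. For a cap $H$, let $\mathsf{Opt}^H$ be the optimal revenue for the values $\min\{v_i,H\}$.

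Run Algorithm 3.1 on $\min\{v_i,H\}/H$ with failure probability $\delta/2$, multiplying prices by $H$. Output the uniform distribution over its $T$ auctions. By (3.4), this has revenue at least
$$(1-2\gamma)\,\alpha\,\mathsf{Opt}^H-\frac{675\,nH\iota^4}{\gamma T}.\tag{F.1}$$
Taking $H=1$ and $\gamma=\varepsilon/(4k)$ proves case 1, since $\mathsf{Opt}\le k$.

For the other cases, it suffices to find a cap with
$$\mathsf{Opt}^H\ge(1-\varepsilon/4)\,\mathsf{Opt}\qquad\text{and}\qquad H\le\Lambda\,\mathsf{Opt}\tag{F.2}$$
for a known $\Lambda$. Indeed, with $\gamma=\varepsilon/8$ and $T=\widetilde O(n\Lambda/\varepsilon^2)$, the last term of (F.1) is at most $\varepsilon\mathsf{Opt}/2$. The revenue is then at least $(\alpha-\varepsilon)\mathsf{Opt}$. In case 2, $\mathsf{Opt}\ge1$, so (F.2) holds with $\Lambda=H$.

**Finding the scale.** The winning bid of a single-item second-price auction is $Y=\max_iv_i$. In cases 3 and 4, $Y$ has no atoms. Given $\eta\le\frac12$, run $s=O(\eta^{-1}\log(2/\delta))$ such auctions, and let $B$ be the $\lceil3\eta s/4\rceil$-th largest winning bid. By Chernoff bounds, with probability at least $1-\delta/2$,
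$$\eta/2\le\Pr[Y\ge B]\le\eta.$$
Selling one item at price $B$ is feasible, so $B\le2\,\mathsf{Opt}/\eta$.

Below, $Q_i(x)=\Pr[v_i\ge x]$. Let $\psi_i^H(v)$ equal $\psi_i(v)$ for $v<H$, and $H$ for $v\ge H$. This function is nondecreasing. It satisfies $\mathbb E[\psi^H_i(v_i)\mathbf 1\{v_i\ge\theta\}]=\theta Q_i(\theta)$ for every $\theta\le H$ in the support. Myerson's auction for the capped values therefore shows that $\mathsf{Opt}^H\ge\mathbb E\,W(\psi^H)$.

**Regular distributions.** Take $\eta=\varepsilon/8$ and $H=B$, so that $\Lambda=16/\varepsilon$. Put
$$w_i(v)=\psi_i(v)^+\mathbf 1\{v<H\},\qquad c_i=\sup_{x\ge H}xQ_i(x).$$
For $\theta<H$, the identity above gives $\theta Q_i(\theta)\le\mathbb E[w_i(v_i)\mathbf 1\{v_i\ge\theta\}]+c_i$. For $\theta\ge H$, this holds by the definition of $c_i$. Fact 2.1 yields
$$\mathsf{Opt}\le\mathbb E\,W(w)+\sum_ic_i.$$
For a regular distribution, revenue is a nonnegative concave function of the sale probability. Hence
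$$HQ_i(H)\ge(1-Q_i(H))\,c_i\ge(1-\eta)\,c_i.$$

If $Y<H$, then $W(\psi^H)=W(w)$ by downward closure. If $Y\ge H$, then $W(\psi^H)\ge H$. Conditioning on $Y<H$ keeps the values independent. It also makes each $w_i(v_i)$ stochastically larger, because $w_i$ is nonnegative and vanishes from $H$ onward. Finally, counting the events that exactly one value reaches $H$ gives $\Pr[Y\ge H]\ge(1-\eta)\sum_iQ_i(H)$. Together,
$$\mathsf{Opt}^H\ge(1-\eta)\,\mathbb E\,W(w)+(1-\eta)^2\sum_ic_i\ge(1-\eta)^2\,\mathsf{Opt}.$$
This proves (F.2) and case 3.

**MHR distributions.** Take $\eta=\frac12$, so that $B\le4\,\mathsf{Opt}$ and $Q_i(B)\le\frac12$. The function $\ln Q_i$ is concave and $Q_i(0)=1$. Hence $Q_i(x)\le2^{-x/B}$ for $x\ge B$.

Set $H=B\log_2(24n/\varepsilon)$, so that $\Lambda=4\log_2(24n/\varepsilon)$. MHR distributions are regular and have finite mean, so $\mathsf{Opt}=\mathbb E\,W(\psi)$ by [18]. Since $\psi_i(v)-\psi_i^H(v)\le(v-H)^+$,
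$$\mathsf{Opt}-\mathsf{Opt}^H\le\sum_i\int_H^\infty Q_i(x)\,dx\le\frac{nB}{\ln2}\cdot\frac{\varepsilon}{24n}\le\frac{\varepsilon}{4}\,\mathsf{Opt}.$$
This proves (F.2) and case 4. ∎
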